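# SUBLEVEL SETS, POINTS OF LEAST NORM AND QUASICONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the existence theorem of Aussel and Hadjisavvas in quasiconvex programming. That theorem concerns a lower semicontinuous quasiconvex function on a Banach space, radially continuous on its domain, whose sublevel sets above the infimum have interior points. The feasible set is a convex subset of the domain, has dense affine hull, and meets closed balls in weakly compact sets. A minimizer then exists under a coercivity condition on the normal operator to the adjusted sublevel sets. The present proof uses one separation argument and weak compactness, and no variational inequality. It also shows that, in the same setting, the weaker coercivity condition built on the ordinary sublevel sets is necessary and sufficient.

**Key words.** Quasiconvex programming, coercivity, normal operator, point of least norm.

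**AMS subject classifications.** Primary: 90C26; Secondary: 49J27, 49J52, 26B25.

**1. Introduction.** Let $X$ be a Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ a lower semicontinuous quasiconvex function and $K$ a nonempty convex subset of its domain. If $K$ is weakly compact, it is classical that $f$ attains its infimum on $K$. For unbounded $K$, Aussel and Hadjisavvas [4, Theorem 4.3] obtained a minimizer from a coercivity condition on the normal operator $N^a$ to their adjusted sublevel sets, under regularity assumptions on $f$ and $K$ that are listed in Corollary 4.2 below. Our purpose is to give an elementary proof of this theorem.

The proof in [4], the only one known to us, has four parts. The operator $N^a$ is shown to be quasimonotone. It is shown to be cone upper semicontinuous, a property of the kind first studied by Borde and Crouzeix [9]. An existence theorem for quasimonotone variational inequalities [3] is then applied, and the solution is shown to minimize $f$. The continuity of $N^a$ has since been studied further by Al-Homidan, Hadjisavvas and Shaalan [1], by Bianchi, Hadjisavvas and Pini [7], and by Castellani and Giuli [11], whose application to optimization again passes through a variational problem.

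We need neither these properties of $N^a$ nor a variational inequality. Instead, we minimize the norm over the feasible part of a sublevel set. One separating hyperplane shows that the resulting point lies in a ball independent of the level, and compactness finishes the proof. Flat parts of $f$ need no special treatment, because the only function for which we pass from a local to a global minimum is affine.

The ingredients have precedents. Points of least norm in nested sets are a standard tool for noncoercive problems; see Bertsekas and Tseng [6]. Related existence criteria are due to Baiocchi, Buttazzo, Gastaldi and Tomarelli [5], Auslender [2] and Penot [13]. Extending an inequality from a truncation of $K$ to all of $K$, by means of a point inside the truncating ball, is familiar from variational inequalities and equilibrium problems [3], [8], [12, Proposition 3.2]. The joint use of radial upper semicontinuity and density of the affine hull of $K$ is adapted from [4, Proposition 4.1]. Our contribution is to combine these ideas so that the coercivity condition is applied directly to a separating functional.

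Section 2 fixes the notation and section 3 contains the separation argument. In section 4 we deduce a necessary and sufficient condition for existence, under slightly weaker regularity assumptions than those of [4], and recover the theorem of Aussel and Hadjisavvas in full.

**2. Definitions and basic properties.** Throughout, $X$ is a real Banach space with dual $X^*$. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$. For a nonempty set $K\subseteq X$, let $K^\perp$ be the set of all $x^*\in X^*$ that are constant on $K$. Thus $K^\perp=\{0\}$ means that the affine hull of $K$ is dense.

Given $f:X\to\mathbb R\cup\{+\infty\}$ and $\lambda\in\mathbb R$, put
$$S_\lambda=\{u\in X: f(u)\le\lambda\},\qquad S^<_\lambda=\{u\in X: f(u)<\lambda\}.$$
The function $f$ is quasiconvex if every $S_\lambda$ is convex, and lower semicontinuous (lsc) if every $S_\lambda$ is closed. It is radially continuous (resp. radially upper semicontinuous) on a convex set if its restriction to each segment in that set is continuous (resp. upper semicontinuous).

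For $x\in\operatorname{dom}f$, the adjusted sublevel set of [4] is
$$S^a_f(x)=\{u\in S_{f(x)}:\operatorname{dist}(u,S^<_{f(x)})\le \operatorname{dist}(x,S^<_{f(x)})\}$$
if $x\notin\arg\min f$, and $S^a_f(x)=S_{f(x)}$ if $x\in\arg\min f$. The two normal operators are
$$N(x)=\{x^*\in X^*:\langle x^*,u-x\rangle\le0,\ \forall u\in S_{f(x)}\},$$
$$N^a(x)=\{x^*\in X^*:\langle x^*,u-x\rangle\le0,\ \forall u\in S^a_f(x)\}.$$
All we shall use about $N^a$ is that $S^a_f(x)\subseteq S_{f(x)}$, and hence
$$N(x)\subseteq N^a(x).\tag{2.1}$$

DEFINITION 2.1. *An operator $T:K\to2^{X^*}$ is called coercive on $K$ if there is $n\in\mathbb N$ with the following property: for each $x\in K$ with $\|x\|>n$, some $y\in K$ satisfies*
$$\|y\|<\|x\|\qquad\text{and}\qquad\langle x^*,x-y\rangle\ge0,\quad\forall x^*\in T(x).\tag{2.2}$$

This is condition (4.1) of [4]. By (2.1), if $N^a$ is coercive on $K$, then so is $N$.

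We rely on two textbook consequences of the Hahn–Banach theorem; see [10, Chapters 1 and 3].

*Separation.* If $A$ and $D$ are disjoint nonempty convex subsets of $X$ and $\operatorname{int}A\neq\emptyset$, then there is an affine function $h=\langle x^*,\cdot\rangle-c$, with $x^*\in X^*\setminus\{0\}$ and $c\in\mathbb R$, such that $h\le0$ on $A$ and $h\ge0$ on $D$.

*Weak closedness.* Closed convex subsets of $X$ are weakly closed. In particular, the norm is weakly lsc.

**3. A property of the normal operator.** The point $y$ in (2.2) need not satisfy $f(y)\le f(x)$. The next proposition replaces it by a point of smaller norm that does lie in a prescribed sublevel set.

PROPOSITION 3.1. *Let $f$ be quasiconvex, and radially upper semicontinuous on a nonempty convex set $K\subseteq\operatorname{dom}f$ with $K^\perp=\{0\}$. Let $\lambda>\inf_Kf$ be a real number with $\operatorname{int}S_\lambda\ne\emptyset$. If $x\in K\cap S_\lambda$ and $y\in K$ satisfy (2.2) with $T=N$, then $K\cap S_\lambda$ contains a point of norm less than $\|x\|$.*

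*Proof.* Suppose not. Then the convex set $D=K\cap B(0,\|x\|)$, which contains $y$, is disjoint from $S_\lambda$. By separation, there is $h=\langle x^*,\cdot\rangle-c$ with $x^*\neq0$ such that
$$h\le0\ \text{ on }S_\lambda,\qquad h\ge0\ \text{ on }D.$$
Since $x\in S_\lambda$ and $]x,y]\subseteq D$, we have $h(x)=0$. As $S_{f(x)}\subseteq S_\lambda$, it follows that $x^*\in N(x)$. Hence (2.2) gives $h(y)\le h(x)=0$.

Let $u\in K$. Since $\|y\|<\|x\|$, the point $(1-t)y+tu$ belongs to $D$ for small $t>0$, so
$$0\le(1-t)h(y)+t\,h(u)\le t\,h(u).$$
Thus $h\ge0$ on $K$.

Now choose $z\in K$ with $f(z)<\lambda$, and again let $u\in K$. By radial upper semicontinuity, $(1-t)z+tu$ belongs to $S_\lambda$ for small $t>0$. Since $h(z)\ge0$,
$$0\ge(1-t)h(z)+t\,h(u)\ge t\,h(u).$$
Thus $h=0$ on $K$, and $x^*$ is a nonzero element of $K^\perp$. This is a contradiction. □

**4. Quasiconvex programming.** We apply Proposition 3.1 at a point of least norm.

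THEOREM 4.1. *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc and quasiconvex. Let $K\subseteq\operatorname{dom}f$ be a nonempty convex set such that $K^\perp=\{0\}$ and $K\cap\overline B(0,k)$ is weakly compact for all $k\in\mathbb N$. Assume that $f$ is radially upper semicontinuous on $K$ and that $\operatorname{int}S_\lambda\ne\emptyset$ for all real $\lambda>\inf_Kf$. Then $f$ attains its infimum on $K$ if and only if $N$ is coercive on $K$.*

*Proof.* Suppose that $N$ is coercive on $K$, with $n$ as in Definition 2.1, and fix a real $\lambda>\inf_Kf$. The set $S_\lambda$ is closed and convex, so $K\cap S_\lambda\cap\overline B(0,k)$ is weakly compact for every $k$. It is nonempty for large $k$. Since the norm is weakly lsc, $K\cap S_\lambda$ therefore has an element $x$ of least norm. If $\|x\|>n$, coercivity and Proposition 3.1 would give an element of smaller norm. Hence $\|x\|\le n$.

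Consequently the nested weakly compact sets
$$K\cap S_\lambda\cap\overline B(0,n),\qquad\lambda>\inf\nolimits_Kf,$$
are all nonempty, and so they have a common point $x_0$. Then $x_0\in K$ and $f(x_0)\le\lambda$ for all $\lambda>\inf_Kf$, that is, $f(x_0)=\inf_Kf$.

Conversely, let $x_0$ minimize $f$ on $K$ and take an integer $n>\|x_0\|$. For every $x\in K$ with $\|x\|>n$ we have $x_0\in S_{f(x)}$, so (2.2) holds with $T=N$ and $y=x_0$. □

COROLLARY 4.2 (Aussel and Hadjisavvas [4, Theorem 4.3]). *Suppose that*

*i) $f:X\to\mathbb R\cup\{+\infty\}$ is lsc, quasiconvex and radially continuous on $\operatorname{dom}f$, and $\operatorname{int}S_\lambda\neq\emptyset$ whenever $\lambda>\inf_Xf$;*

*ii) $K$ is a nonempty convex subset of $\operatorname{dom}f$, $K^\perp=\{0\}$, and $K\cap\overline B(0,k)$ is weakly compact for all $k\in\mathbb N$;*

*iii) $N^a$ is coercive on $K$.*

*Then $f$ attains its infimum on $K$.*

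*Proof.* Since $\inf_Kf\ge\inf_Xf$, the assumptions of Theorem 4.1 hold. By (2.1), $N$ is coercive on $K$. □

We close by showing that coercivity of $N^a$, unlike that of $N$, is not necessary for existence. Theorem 4.1 thus applies to strictly more problems than Corollary 4.2.

EXAMPLE 4.1. *In the Euclidean plane, let $f(a,b)=\min\{b,0\}$ and $K=\{(a,b):b\ge e^{-a}\}$. Conditions i) and ii) hold. Since $f=0$ on $K$, every point of $K$ is a minimizer on $K$.*

*Take $x=(a,e^{-a})$ with $a\ge1$. Then $S^a_f(x)=\mathbb R\times\,]-\infty,e^{-a}]$, so $x^*=(0,1)$ belongs to $N^a(x)$. If $y=(a',b')\in K$ and $\langle x^*,x-y\rangle\ge0$, then $e^{-a'}\le b'\le e^{-a}$, and so $a'\ge a$. The function $s\mapsto s^2+e^{-2s}$ is increasing on $[1,+\infty[$, hence*
$$\|y\|^2\ge (a')^2+e^{-2a'}\ge a^2+e^{-2a}=\|x\|^2.$$
*As $a$ can be arbitrarily large, $N^a$ is not coercive on $K$.*
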